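# Sharp limits on data loss and correlation correction for nonsynchronous financial data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairing the transactions of two stocks discards data and shrinks their correlation. Chakrabarti and Sen undo the shrinkage by a factor $\gamma$ that depends only on the arrival times. We find $\gamma$ and the retained fraction $r$ of the data for their pairing method, when the arrivals are independent renewal processes whose durations have densities and finite means. If the two stocks share a duration law, we prove
$$r/2\le 1/\gamma\le 1-r^2/3,$$
and we construct laws approaching every point of this region. In particular, $\gamma$ can be arbitrarily large. For any method whose pairs do not interleave, the upper bound becomes $1-r^2/4$, which is also sharp. For Poisson arrivals we determine the best such method at every level of data loss. At equal rates, and with no additional loss, it lowers $\gamma$ from $3/2$ to $6\sqrt3-9$.

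## 1. Introduction

Hedging and risk measurement rely on estimates of the dependence between assets. Intraday prices provide many observations for this purpose, but two stocks do not trade at the same moments. Before a sample correlation or a copula can be fitted, their transactions must be paired. Some transactions find no partner and are lost. The paired returns also cover different time intervals, so their correlation is biased towards zero. This bias is one source of the effect reported by Epps (1979).

Several methods address the problem. Hayashi and Yoshida (2005) estimate covariance without pairing. Harris et al. (1995) match transactions that lie close in time, Barndorff-Nielsen et al. (2011) use refresh times, and Aït-Sahalia, Fan and Xiu (2010) allow generalized sampling times. Münnix, Schäfer and Guhr (2010) compensate for incomplete overlap of the returns. Chakrabarti and Sen (2019) multiply the correlation of the refresh time pairs by an overlap correction, which converges to a constant $\gamma$. The sampling error is multiplied by the same factor.

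Chakrabarti and Sen work with renewal arrivals, but evaluate $\gamma$ and the loss of data only in the Poisson case. The closest other exact calculations that we know also assume Poisson arrivals: Tóth, Tóth and Kertész (2007) treat a fixed grid, and Bibinger (2011) treats refresh times. Observed durations are far from exponential (Engle and Russell, 1998). This leaves open how large or small the correction can be, and how much another pairing method could gain.

We answer these questions as follows. Section 2 gives formulas for general renewal arrivals and, for a common duration law, the exact range of data loss and correction. Section 3 gives sharp lower bounds on the correction for all methods with non-interleaving pairs. Section 4 describes the extremal examples, and Section 5 concludes. The proofs are collected in Appendix A.

## 2. The correction factor under renewal arrivals

### 2.1 Pairing method

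We call a transaction a *tick*. Stock $l$ has $n_l$ ticks in $[0,T]$, for $l=1,2$. We make two assumptions.

$\mathcal A_1$: The ticks of the two stocks form independent renewal processes.

$\mathcal A_2$: The durations $\xi_l$ between ticks of stock $l$ have a density and a finite mean $\mu_l$.

List all ticks in time order, and call a maximal stretch in which the stocks alternate a *run*. Algorithm $A_0$ of Chakrabarti and Sen repeatedly takes the first two neighbouring ticks of different stocks that follow the previous pair. Equivalently:

> **Algorithm $A_0$.** In each run, pair the first tick with the second, the third with the fourth, and so on.

Let $(s_i,t_i)$, $1\le i\le n$, be the paired times. The *gap* of a pair and the *overlap* of the returns between two successive pairs are
$$g_i=|s_i-t_i|,\qquad I_i=\min(s_i,t_i)-\max(s_{i-1},t_{i-1}).$$
Suppose the log-prices form a centred, square integrable Lévy process independent of the arrivals. Given the arrivals, the covariance of the paired returns is proportional to $I_i$, while their variances are proportional to their lengths. This leads to the correction factor of Chakrabarti and Sen,
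$$\hat\gamma=\frac{\sqrt{(s_n-s_1)(t_n-t_1)}}{\sum_{i=2}^n I_i}.\tag{1}$$
We study its limit $\gamma$ and the retained fractions $r_l=\lim n/n_l$ as $T\to\infty$.

### 2.2 Formulas for the loss of data and $\gamma$

Consider the distributional equations
$$V_1\overset d=(\xi_1-V_2)_+,\qquad V_2\overset d=(\xi_2-V_1)_+,\tag{2}$$
and put
$$M_1=\min(\xi_1,V_2),\qquad M_2=\min(\xi_2,V_1).$$
The variables on each right-hand side are independent. Equations of this alternating Lindley type are known in queueing theory; see Vlasiou (2007).

**Theorem 1.** *Under $\mathcal A_1$–$\mathcal A_2$, the system (2) has a unique solution in law. The limits $r_1,r_2,\gamma$ exist almost surely, and*
$$r_l=\mu_l\,\frac{EM_1+EM_2}{\mu_1\mu_2}>0,\qquad \frac1\gamma=1-\frac{EM_1^2+EM_2^2}{2\mu_1\mu_2}.\tag{3}$$
*Moreover,*
$$\frac1\gamma\ge\frac{\min(r_1,r_2)}2.\tag{4}$$

For Poisson arrivals with rates $\lambda_1,\lambda_2$, write
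$$p=\frac{\lambda_1}{\lambda_1+\lambda_2},\qquad q=1-p,\qquad \omega=\sqrt{1-pq}.$$
By lack of memory, $V_l$ is either zero or exponential with rate $\lambda_l$. Equation (2) gives $P(V_1>0)=q/\omega^2$ and $P(V_2>0)=p/\omega^2$. Hence
$$\frac n{n_1+n_2}\to\frac{pq}{\omega^2},\qquad \gamma=1+\frac{\lambda_1\lambda_2}{\lambda_1^2+\lambda_2^2}.\tag{5}$$

At equal rates $\lambda$, we get $r_l=2/3$ and $\gamma=3/2$, in agreement with the simulations of Chakrabarti and Sen. The mean overlap is then $1/\lambda$. Their Theorem 3(a) gives $2/\lambda$, which exceeds the mean return length $3/(2\lambda)$ and needs correcting.

### 2.3 The attainable region

Suppose both stocks have the duration law of $\xi$, with mean $\mu$. Then $V\overset d=(\xi-V)_+$, $M=\min(\xi,V)$, and
$$r=\frac{2EM}{\mu},\qquad \kappa:=1-\frac1\gamma=\frac{EM^2}{\mu^2}.\tag{6}$$
The following is our main result.

**Theorem 2.** *Under $\mathcal A_1$–$\mathcal A_2$ with a common duration law,*
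$$\frac r2\le\frac1\gamma\le1-\frac{r^2}3.\tag{7}$$
*Conversely, every point of this region with $0\le r\le1$ is a limit of values $(r,1/\gamma)$ attained by such laws.*

Thus $\gamma$ is unbounded, even for identically distributed arrival processes. When a third of the data is lost, as in the Poisson case, its sharp bounds are $27/23$ and $3$. As the loss tends to zero, its possible limits fill the interval $[3/2,2]$. Very regular trading can therefore remove the loss of data, but in that limit the correction is no smaller than for Poisson trading.

Jensen's inequality in (6) gives only $\kappa\ge r^2/4$. The sharp constant comes from the next lemma.

**Lemma 1.** *For a common duration law satisfying $\mathcal A_2$, we have $3EM^2\ge4(EM)^2$.*

Familiar shape restrictions do keep the correction bounded, and here the two laws may differ.

**Corollary 1.** *Assume $\mathcal A_1$–$\mathcal A_2$. If both duration densities are nonincreasing, then $\gamma\le3$. If both laws are mixtures of exponential laws, then $\gamma\le2$. Neither constant can be lowered.*

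The second case includes Weibull and gamma durations with shape at most one.

## 3. Extension to general pairing methods

**Definition 1.** An *ordered pairing* is a list of pairs, each containing one tick of each stock, in which both ticks of a pair precede both ticks of the next pair.

This covers every method that divides time into cells and selects one tick of each stock in each cell. The choices may depend on all arrivals in $[0,T]$. The correction factor is still given by (1).

### 3.1 A lower bound on the correction

**Theorem 3.** *Assume $\mathcal A_1$–$\mathcal A_2$. Almost surely, every family of ordered pairings with $n/n_l\to r_l>0$ satisfies*
$$\limsup_{T\to\infty}\frac1{\hat\gamma}\le1-\frac{r_1r_2}4.$$
*For every $r_1,r_2\in(0,1)$, some duration laws and pairing method attain equality.*

### 3.2 The best method for Poisson arrivals

With $p,q,\omega$ as above, define
$$\Psi(c)=\frac{pq}{\omega^2}\left[c-\frac{2pq(\cosh\omega c-1)+\omega\sinh\omega c}{\omega^2\cosh\omega c+\omega\sinh\omega c}\right],\qquad \kappa_*(\nu)=\sup_{c\ge0}\{c\nu-\Psi(c)\}.$$

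**Theorem 4.** *Let the arrivals be independent Poisson processes. No ordered pairing has more pairs than $A_0$. For $0<\nu\le pq/\omega^2$, almost surely every family of ordered pairings with $n/(n_1+n_2)\to\nu$ satisfies*
$$\limsup_{T\to\infty}\frac1{\hat\gamma}\le1-\kappa_*(\nu),$$
*and some family attains this value as a limit. At $\nu=pq/\omega^2$ it is attained with exactly as many pairs as $A_0$, and*
$$\kappa_*=\frac{pq(2pq+\omega)}{\omega^3(1+\omega)}.\tag{8}$$

The method attaining (8) is simple. A run of odd length must lose one tick, and $A_0$ always drops the last. Instead, drop the tick in an odd position whose removal leaves the smallest total gap. At equal rates this gives
$$\gamma=6\sqrt3-9\approx1.392,$$
and no ordered pairing with the same loss of data does better.

## 4. Examples

The extremal laws are easiest to describe when atoms are allowed. Formula (6) makes sense for every nondegenerate law on $[0,\infty)$ with finite mean. Appendix A.3 shows that the resulting values are limits of values attained under $\mathcal A_2$.

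**Bursts.** Let $\xi=1$ with probability $\theta\in(0,1)$, and $\xi=0$ otherwise. This models regularly spaced orders, each executed as several trades in quick succession. Then $V$ is Bernoulli with mean $\theta/(1+\theta)$, so
$$r=\frac{2\theta}{1+\theta},\qquad\gamma=1+\frac1\theta=\frac2r.$$
For small $\theta$, algorithm $A_0$ usually pairs the end of one stock's burst with the start of the other's next burst. The returns then hardly overlap.

**Nearly regular trading.** Let $\xi$ equal $1$ or $1+1/k$ with equal probabilities. Substitution in (2) shows that $V$ gives equal weight to $0,1/k,\dots,1$, and half that weight to $1+1/k$. As $k\to\infty$, $M$ becomes uniform on $[0,1]$. Hence $(r,\kappa)\to(1,1/3)$.

**Long pauses.** Start from any duration law and fix $L>0$. With probability $\varepsilon$, replace a duration by a Pareto variable with survival function $y^{-1-\varepsilon/L}$, $y\ge1$. Appendix A.3 shows that, as $\varepsilon\to0$, this changes
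$$(r,\kappa)\quad\text{into}\quad(sr,s^2\kappa),\qquad s=\frac{\mu}{\mu+L}.\tag{9}$$
Adding pauses to nearly regular trading therefore gives the upper boundary in (7).

The renewal assumption cannot be replaced by stationarity. Let each stock trade twice, $\delta$ apart, once per unit of time, with independent uniform phases. For small $\delta$, with probability $1-2\delta$, algorithm $A_0$ has $r=1$ and $1/\gamma=2\delta$.

## 5. Conclusion and future directions

Poisson arrivals give a correction of at most $3/2$, but renewal arrivals can require an arbitrarily large one. For a common duration law, Theorem 2 gives the exact relation between this correction and the loss of data. Theorems 3 and 4 limit what another ordered pairing can gain.

We have not determined the full region for $A_0$ when the duration laws differ. There we prove $\min(r_1,r_2)/2\le1/\gamma\le1-r_1r_2/4$, and we do not know whether $4$ can be replaced by $3$. Dependent arrival processes and portfolios of more than two stocks are also left for future work.

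## Appendix A. Proofs

### A.1 Proof of Theorem 1

Let $Z_1,Z_2,\dots$ be independent, with the law of $\xi_2$ at odd indices and that of $\xi_1$ at even indices. For $x\ge0$, put
$$x_0=x,\qquad x_k=Z_k-x_{k-1}.\tag{10}$$

**Lemma 2.** *Let the two duration laws be arbitrary laws on $[0,\infty)$, not both the same point mass. Then (2) has a unique solution in law. Almost surely, there is a finite index by which every sequence (10) has taken a negative value.*

*Proof.* The supports contain two different points, one from each law. Hence there are $C,\delta>0$ such that, for all $j$ of one parity,
$$P(Z_j\le C,\ Z_{j+1}\ge Z_j+\delta)>0.$$
Almost surely there are infinitely many blocks of more than $C/\delta+1$ successive couples $(Z_j,Z_{j+1})$ with this property.

For each such couple and all $v\ge0$,
$$\bigl(Z_j-(Z_{j+1}-v)_+\bigr)_+\le\min\{C,(v-\delta)_+\}.$$
The composition of these maps over a block is identically zero. So the recursion
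$$R_k=(Z_k-R_{k+1})_+\tag{11}$$
determines each $R_k$ from finitely many of $Z_k,Z_{k+1},\dots$. The laws of $R_2$ and $R_1$ solve (2) as those of $V_1$ and $V_2$. Iterating any solution of (2) gives these same laws.

Within a block, $x_{j+1}\ge x_{j-1}+\delta$ for each couple, while $x_j\ge0$ requires $x_{j-1}\le C$. Thus no sequence (10) stays nonnegative through a block. ∎

We use two standard facts about a renewal process whose durations have a density and a finite mean. It can be coupled with its stationary version so that their ticks eventually coincide, and that version is mixing (Asmussen, 2003, Chapter VII; Daley and Vere-Jones, 2008, Chapter 12). Two independent stationary versions are therefore jointly ergodic. We first work with them on the whole line.

By Campbell's formula and independence, couples consisting of a tick of stock 1 and a tick of stock 2 at distance $x$ later have intensity $dx/(\mu_1\mu_2)$. Under the corresponding Palm law, the ticks are at $0$ and $x$, and all durations are independent with their original laws.

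Let $\xi_1$ be the duration of stock 1 that starts at $0$. Let $Z_1,Z_3,\dots$ be the durations of stock 2 going backwards from $x$. Let $Z_2,Z_4,\dots$ be those of stock 1 going backwards from $0$. Write $\tau$ for the first index with $x_\tau<0$.

The two ticks are neighbours exactly when $\xi_1>x$ and $\tau\ge2$. In that case each further positive term $x_2,\dots,x_{\tau-1}$ extends the run backwards by one tick. So the tick at $0$ has position $\tau-1$ in its run. In particular, every run has a first tick, and $A_0$ is well defined on the whole line. The two ticks are paired exactly when $\xi_1>x$ and $\tau$ is even.

For $k\le\tau$, equation (11) shows that $R_k>x_{k-1}$ if and only if $R_{k+1}<x_k$. These statements are false at $k=\tau$. Apart from countably many $x$ that produce ties, their truth value alternates as $k$ decreases. Hence $\tau$ is even exactly when $R_1>x$.

Since $R_1$ has the law of $V_2$ and is independent of $\xi_1$, the pairing probability is $P(M_1>x)$ for almost every $x$. With the stocks interchanged, it is $P(M_2>x)$. Integrating over $x$ and applying the ergodic theorem gives
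$$\frac nT\to\frac{EM_1+EM_2}{\mu_1\mu_2},\qquad \frac1T\sum_i g_i\to\frac{EM_1^2+EM_2^2}{2\mu_1\mu_2}.\tag{12}$$
The first limit is positive because the pairs form a nonempty stationary process. New runs begin at arbitrarily late times, so the coupling transfers (12) to the original processes.

Now $n_l/T\to1/\mu_l$, and the first limit in (12) implies $s_n/T,\ t_n/T\to1$. The gaps and overlaps partition the time between the first and last paired ticks. This proves (3).

Finally, $\xi_2=M_2+(\xi_2-V_1)_+$ gives $EV_2=\mu_2-EM_2$. Since $M_1^2\le\xi_1V_2$,
$$EM_1^2\le\mu_1(\mu_2-EM_2).$$
Adding the symmetric inequality, we obtain
$$\frac1\gamma\ge\frac{\mu_1EM_2+\mu_2EM_1}{2\mu_1\mu_2}\ge\frac{\min(r_1,r_2)}2.\qquad∎$$

### A.2 Proof of Lemma 1

We first prove a quadratic inequality for $V$, with a surplus proportional to its atom at zero. That surplus then pays for replacing $V$ by $M$.

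Let $H$ be the distribution function of $V$, and put
$$\pi=H(0)=P(\xi<V),\qquad A(y)=\int_0^yH(u)\,du.$$
A block as in Lemma 2 starts at index 1 with positive probability, so $\pi>0$. Since $\xi$ has a density, (2) gives
$$H(b)-H(a)=E[H(\xi-a)-H(\xi-b)],\qquad 0\le a<b.\tag{13}$$

*Step 1: cutting an interval.* Move $[a,b]$ by the successive reflections $x\mapsto Z_k-x$. After each reflection, delete the part below zero, and call such a deletion a *cut*. By Lemma 2, the interval disappears after finitely many steps. Almost surely, each cut leaves either nothing or an interval $[0,\ell]$ with $\ell>0$.

Set $H^*(\ell)=H(\ell)$ for $\ell>0$, and $H^*(0)=0$. Consider $H$ at the right endpoint minus $H$ at the left endpoint, evaluated before deletion. By (13), this is a bounded martingale up to and including the first cut. At that cut the left endpoint is negative. If $\ell$ is the length that remains, optional stopping gives
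$$H(b)-H(a)=EH^*(\ell).\tag{14}$$

Since $\ell\le b-a$, the function $H$ is subadditive on $[0,\infty)$. For fixed $w>0$, it follows that
$$2A(w)=\int_0^w\{H(y)+H(w-y)\}\,dy\ge wH(w).\tag{15}$$

Start now from $[0,w]$, and let $w=w_0>w_1>\dots>w_K=0$ be the successive lengths. By (14) with $a=0$ and the strong Markov property, each cut lowers $H^*(w_k)$ by $\pi$ in conditional expectation. Summing these nonnegative decrements yields
$$H(w)=\pi\,EK.\tag{16}$$

*Step 2: averaging over subintervals.* Move every subinterval $[a,b]\subset[0,w]$ by the same reflections. It is first cut at the $k$th cut of $[0,w]$ exactly when it lies in the part surviving $k-1$ cuts and meets the piece removed next.

Measure positions in that surviving part from the end opposite the cut. These subintervals then take the form $[a',b']$, with $w_k<b'\le w_{k-1}$ and $0\le a'<b'$. Their remaining length is $(w_k-a')_+$. The change of coordinates preserves Lebesgue measure. Integrating (14) over $0<a<b<w$ therefore gives
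$$\int_0^w(2y-w)H(y)\,dy=E\sum_{k=1}^K(w_{k-1}-w_k)A(w_k).\tag{17}$$

Define
$$Q(u,v)=\int_u^v\{A(y)-A(u)\}\,dy.$$
Subtract (17) from $Q(0,w)=\int_0^wA(y)\,dy=\int_0^w(w-y)H(y)\,dy$. We obtain
$$\Phi:=\int_0^w(2w-3y)H(y)\,dy=E\sum_{k=1}^KQ(w_k,w_{k-1}).\tag{18}$$
In particular, $\Phi\ge0$. Since $\Phi=3Q(0,w)-wA(w)$, inequality (15) implies
$$Q(0,w)\ge w^2H(w)/6.\tag{19}$$

*Step 3: a triangle inequality.* For $0\le u<v<z$, put $J=A(v)-A(u)$. Then
$$Q(u,z)=Q(u,v)+Q(v,z)+(z-v)J.$$
Because $H$ is nondecreasing,
$$H(v)Q(u,v)\ge\int_u^v\{A(y)-A(u)\}H(y)\,dy=\frac{J^2}2,\qquad Q(v,z)\ge\frac{H(v)(z-v)^2}2.$$
Thus $(z-v)J\le2\sqrt{Q(u,v)Q(v,z)}$, which means
$$\sqrt{Q(u,z)}\le\sqrt{Q(u,v)}+\sqrt{Q(v,z)}.$$

Repeated use of this inequality, followed by Cauchy–Schwarz, gives $Q(0,w)\le K\sum_kQ(w_k,w_{k-1})$. By (18), Jensen's inequality, (16) and (19),
$$\Phi\ge\frac{Q(0,w)}{EK}=\frac{\pi Q(0,w)}{H(w)}\ge\frac{\pi w^2}6.\tag{20}$$

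*Step 4: from $V$ to $M$.* Put $\varphi(y)=(3y-w)(y-w)$ and $\psi(y)=\varphi(\min(y,w))$. Then $\varphi\ge\psi$. Integration by parts and (20) give
$$E\psi(V)=\int_0^w(4w-6y)H(y)\,dy=2\Phi\ge\frac{\pi w^2}3.$$

The function $\psi$ decreases on $[0,2w/3]$ and afterwards increases by $w^2/3$ in total. Hence $\psi(x)\ge\psi(v)-w^2/3$ whenever $x\le v$. We have $M\le V$, and $M\ne V$ only when $\xi<V$, an event of probability $\pi$. Therefore
$$3EM^2-4w\,EM+w^2=E\varphi(M)\ge E\psi(V)-\frac{\pi w^2}3\ge0.$$
Taking $w=2EM$ proves the lemma. ∎

### A.3 Proof of Theorem 2

The first inequality in (7) is (4). The second follows from (6) and Lemma 1. For the converse we need a continuity property.

**Lemma 3.** *Let $F_j\to F$ weakly, where all are nondegenerate laws on $[0,\infty)$ with finite means. Suppose*
$$\lim_{x\to\infty}\limsup_j\int_x^\infty y\{1-F_j(y)\}^2\,dy=0.\tag{21}$$
*Then $EM$ and $EM^2$ for the common law $F_j$ converge to their values for $F$.*

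*Proof.* The variable $V$ is stochastically smaller than $\xi$, so its laws are tight. Every subsequential limit solves the equation for $F$, whose solution is unique by Lemma 2. Thus $V$, and hence $M$, converges in law. The bound $P(M>y)\le\{1-F_j(y)\}^2$ and (21) give convergence of both moments. ∎

Every law with mean $\mu$ satisfies $\int_0^\infty y\{1-F(y)\}^2dy\le\mu^2$. So (21) holds whenever the $F_j$ are stochastically dominated by one integrable law.

Let $\mathcal R$ be the closure of the values $(r,\kappa)$ attained under $\mathcal A_2$. Add a small uniform variable to $\xi$ and apply Lemma 3. This shows that $\mathcal R$ contains the value (6) of every nondegenerate integrable law. We must prove that it contains
$$\{(r,\kappa):0\le r\le1,\ r^2/3\le\kappa\le1-r/2\}.\tag{22}$$

*The edge $\kappa=1-r/2$.* This is supplied by the burst laws of Section 4.

*The edge $r=1$.* For a bounded law, put $W=(V-\xi)_+$. Take first and second moments in $\xi-V=(\xi-V)_+-W$. Together with $EM=\mu-EV$, this gives
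$$EW=2EV-\mu=\mu(1-r),\qquad \operatorname{Var}\xi=\mu\,EW+EW^2.$$
Hence $0\le1-r\le\operatorname{Var}\xi/\mu^2$.

Now mix the nearly regular law of index $k$ with the burst law having $\theta=1-1/k$. Uniformly in the mixing weight, the mean tends to one and the variance to zero, so $r\to1$. By Lemma 3, $\kappa$ is continuous in the weight. Its values at the two ends tend to $1/3$ and $1/2$. The intermediate value theorem gives $\{1\}\times[1/3,1/2]\subset\mathcal R$.

*Scaling.* The laws with long pauses converge weakly to the original law, while their means converge to $\mu+L$. They satisfy (21), because
$$\varepsilon^2\int_1^\infty y\cdot y^{-2-2\varepsilon/L}\,dy=\frac{\varepsilon L}2\to0.$$
Lemma 3 and (6) now prove (9). Thus $\mathcal R$ is invariant under $(r,\kappa)\mapsto(sr,s^2\kappa)$ for $0<s\le1$.

Each point of (22) with $r>0$ lies on a parabola $\kappa=br^2$ with $b\ge1/3$. As $r$ increases, this parabola reaches one of the two edges above. Scaling back shows that the point belongs to $\mathcal R$. The points with $r=0$ follow by closure. ∎

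### A.4 Proof of Corollary 1

Each $V_l$ is stochastically smaller than $\xi_l$. Hence (3) gives, for independent $\xi_1,\xi_2$,
$$1-\frac1\gamma\le\frac{E\min(\xi_1,\xi_2)^2}{\mu_1\mu_2}.$$
For exponential laws with rates $a,b$, the numerator is $2/(a+b)^2\le\mu_1\mu_2/2$. For uniform laws on $(0,1)$ and $(0,b)$ with $b\ge1$, it is
$$\frac13-\frac1{6b}\le\frac b6=\frac23\mu_1\mu_2.$$
Both inequalities are scale invariant and linear in each law, so they pass to mixtures. Every nonincreasing density is a mixture of uniform densities on intervals $(0,b)$. This proves the two bounds.

For sharpness, let $G$ be exponential or uniform on $(0,1)$, and take the common law $(1-\theta)\delta_0+\theta G$. Then $P(V=0)\ge1-\theta$. For an independent copy $\xi'$ of $\xi$, equation (2) therefore gives
$$EM^2\ge(1-\theta)E\min(\xi,\xi')^2.$$
So $\kappa$ is at least $(1-\theta)/2$ or $2(1-\theta)/3$, respectively. Replace $\delta_0$ by an exponential law with vanishing mean, apply Lemma 3, and let $\theta\to0$. ∎

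### A.5 Proof of Theorem 3

For an ordered pairing, put $G=\sum_{i=2}^{n-1}g_i$. Both $s_n-s_1$ and $t_n-t_1$ are at least $G+\sum_iI_i$, which is at most $T$. Therefore
$$1/\hat\gamma\le1-G/T.\tag{23}$$

For $c>0$,
$$c(n-2)-G\le\sum_{s,t}(c-|s-t|)_+,$$
where $s$ and $t$ range over all ticks of the respective stocks in $[0,T]$. By Campbell's formula, ergodicity and coupling, the right side divided by $T$ tends to $c^2/(\mu_1\mu_2)$. This holds almost surely for all rational $c$.

Write $N=\lim n/T$, so that $r_l=\mu_lN$. Then
$$\liminf\frac GT\ge\sup_{c>0}\left(cN-\frac{c^2}{\mu_1\mu_2}\right)=\frac{\mu_1\mu_2N^2}4=\frac{r_1r_2}4.$$
With (23), this proves the bound.

For equality, choose durations greater than $2$, with $\mu_1=2/r_2$ and $\mu_2=2/r_1$. Pair all ticks of different stocks at distance less than $1$. Two such pairs cannot meet, since two ticks of one stock would then be less than $2$ apart. So the pairing is ordered. Its pairs have intensity $2/(\mu_1\mu_2)$, and its total gap per unit time is $1/(\mu_1\mu_2)=r_1r_2/4$. The limit of $1/\hat\gamma$ follows as in A.1. ∎

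### A.6 Proof of Theorem 4

*Reduction to matchings.* The span of any pair contains two neighbouring ticks of different stocks. Replacing the pair by these ticks does not increase its gap. It therefore suffices to consider matchings of neighbours within runs. A run of length $k$ holds at most $\lfloor k/2\rfloor$ pairs, which is the number used by $A_0$.

Rescale time so that $\lambda_1+\lambda_2=1$. The spacings $e_k$ between ticks are then independent standard exponentials. Independently, each tick belongs to stock 1 with probability $p$. Also $(n_1+n_2)/T\to1$.

Let $L_k(c)$ be the maximum of $\sum_i(c-g_i)$ over matchings of the first $k$ ticks. Put $\Delta_k=L_k-L_{k-1}$. The standard recursion for maximum weight matchings (see Aldous and Steele, 2004) reads
$$\Delta_k=\mathbf 1\{\text{ticks }k-1\text{ and }k\text{ belong to different stocks}\}\,(c-e_k-\Delta_{k-1})_+.$$
This bounded sequence regenerates whenever stock 1 trades twice in succession. Thus $L_k(c)/k$ converges almost surely to the stationary mean $E\Delta$.

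*The stationary mean.* Let $\Delta^{(l)}$ have the stationary law given that the current tick belongs to stock $l$. For an independent standard exponential $e$, set
$$a(y)=P(e+\Delta^{(1)}\le y),\qquad b(y)=P(e+\Delta^{(2)}\le c-y),\qquad 0\le y\le c.$$
The recursion gives
$$P(\Delta^{(1)}>y)=qb(y),\qquad P(\Delta^{(2)}>c-y)=pa(y).$$
Consequently $E\Delta=pq\int_0^c(a+b)$, and
$$a'=1-a-qb,\qquad b'=-1+pa+b,\qquad a(0)=b(c)=0.\tag{24}$$

The differential equations have the constant solution $(p,q)/\omega^2$. The square of their coefficient matrix is $\omega^2$ times the identity. With $C=\cosh\omega c$ and $S=\omega^{-1}\sinh\omega c$, the boundary conditions yield
$$\omega^2a(c)=p+\frac{q^2S-p}{C+S},\qquad \omega^2b(0)=q+\frac{p^2S-q}{C+S}.$$
Integrating (24) gives
$$qa(c)+pb(0)=c-\omega^2\int_0^c(a+b).$$
Substituting and using $p^3+q^3=1-3pq$, we find $E\Delta=\Psi(c)$.

*The bound.* Every ordered pairing satisfies $G\ge c(n-2)-L_{n_1+n_2}(c)$. Divide by $T$, take the supremum over rational $c$, and apply (23).

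*Attainment.* The function $\Psi$ is smooth, and it is convex as a limit of convex functions. Its derivative increases from $0$ to $pq/\omega^2$. For $\nu<pq/\omega^2$, choose $c$ with $\Psi'(c)=\nu$ and take a maximizing matching. Its size $n$ satisfies
$$L_k(c')\ge L_k(c)+(c'-c)n\qquad\text{for every }c'>0.$$
Let $k\to\infty$, and then let $c'\to c$ from both sides. This shows that $n/k\to\nu$. The total gap per unit time therefore tends to $c\nu-\Psi(c)=\kappa_*(\nu)$. The matching is chosen run by run, so the argument of A.1 gives $1/\hat\gamma\to1-\kappa_*(\nu)$.

For $\nu=pq/\omega^2$, choose in each run a largest matching with the smallest total gap. In a run of length $k$, the difference between $c\lfloor k/2\rfloor$ and the maximum weight increases to this smallest gap as $c\to\infty$. By (5), the ergodic theorem and monotone convergence, the total gap per unit time tends to
$$\lim_{c\to\infty}\left\{\frac{pq}{\omega^2}c-\Psi(c)\right\}=\frac{pq(2pq+\omega)}{\omega^3(1+\omega)}.$$
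The expression in braces is nondecreasing, so this limit equals $\kappa_*(pq/\omega^2)$. ∎
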